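# How feasible is the consensus point? Overfitting and stability of distributed proximal minimization on scenario programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a convex scenario program has several minimizers, distributed proximal minimization selects one through its own dynamics. We ask whether this point enjoys the feasibility guarantees of the scenario approach, and show that it does not. For one fixed planar problem with two agents, its violation probability tends to one as the number of scenarios grows. On every admissible network, four auxiliary variables suffice to make the algorithm implement an arbitrary selection rule over a finite uncertainty set. This determines its sample complexity for linear constraints, which exceeds the classical one by a logarithmic factor. We then show that a tolerance on the constraints restores a guarantee. The new certificate holds at any prescribed iteration, does not depend on the dimension or the network, and is optimal up to a constant at fixed confidence.

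## I. Introduction

Agents that must agree on a decision under uncertain constraints often know the uncertainty only through samples, called scenarios. Margellos, Falsone, Garatti and Prandini [1] proposed a proximal algorithm for this task. They proved that, over a time-varying network, all agents converge to some minimizer of the sampled program. We call this limit the *consensus point*.

Scenario theory bounds the probability that a minimizer violates an unseen constraint, provided that the minimizer is unique or is chosen by a fixed order of preference. The consensus point, instead, can depend on every constraint met along the trajectory. It is stated in [1], after Theorem 2, that the guarantees apply nonetheless, because a deterministic algorithm acts as a tie-break rule. We determine what can be guaranteed about the point that the algorithm selects.

### A. Contributions of this work

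We first show that convexity alone gives no guarantee. In a planar feasibility problem with two agents, the violation probability of the consensus point tends to one almost surely (Theorem 1). Hence Theorems 2 and 3 of [1], with the number of variables as the support bound, do not extend to the output of the algorithm. The convergence theorem of [1], and its guarantees for unique minimizers, are unaffected. The optimal set in our example is two-dimensional, which is the smallest dimension possible (Proposition 1).

We next prove that no choice of weights or step sizes helps, since the algorithm can be made to return any prescribed selection from the optimal set (Theorem 2). For linear constraints, its worst-case sample complexity is then that of the worst feasible point (Corollary 2).

Finally, we bound the probability of violating a constraint by more than a given distance (Theorem 3). The dimension is replaced by the sum of the Lagrange multipliers accumulated during the run, divided by that distance. Proposition 2 gives a matching lower bound, including the dependence on the number of iterations.

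### B. Related work

The classical bounds [2], [3] assume uniqueness or a tie-break by fixed convex functions. The recent multi-agent certificates of [4], which improve on those of [1], assume that a decision is unchanged when one adds constraints that it already satisfies. The sharp bounds of [5] concern ordered rules, which for optimization means a fixed tie-break. Theorem 1 shows that the consensus point lies outside these frameworks. The a posteriori theory of [6] does apply to it, but in terms of a subsample that reproduces the output, whose size convexity does not bound.

It is known that an arbitrary feasible point can generalize poorly. Convex hulls of points on a circle have infinite VC dimension; see [7] for this construction in scenario theory. For linear constraints, all feasible points obey a VC bound [8], [9], and a logarithmic factor is necessary for some consistent learners [10]. We use these ideas. What is new is that a standard algorithm, started independently of the data, finds the bad points. With zero objective, this algorithm is the projected consensus method of [11].

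Gradient descent can overfit Lipschitz convex losses when the dimension grows with the sample size [12]–[14]. The device of encoding a sample in an iterate and then decoding it appears in [13]. Here the dimension is fixed and the data enter only through hard constraints.

Our positive result combines stability of nonexpansive iterations [15], multiplier bounds of the kind used for support vector machines [16], and the block deletion argument of [17]. Covering arguments also give guarantees with a tolerance [18], but these grow with the dimension. Table I summarizes the results.

| Setting | Fixed tie-break [3] | Algorithm of [1] (this paper) |
|---|---|---|
| Convex constraints in $\mathbb R^n$ | $\Theta(n/\varepsilon)$ | no finite number, already for $n=2$ |
| $m\ge2$ agents, $r$ linear inequalities each, $n\ge 6$ | $\Theta(n/\varepsilon)$ | $\Theta\big(\frac n\varepsilon\ln\frac{mr}\varepsilon\big)$ |
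| Small tolerance $\gamma$, any dimension, iteration $K$ | – | $\Theta\big(\frac{B_K}{\gamma\varepsilon}\big)$, see (6) |

*Table I. Worst-case number of common scenarios needed for violation level $\varepsilon$ at fixed confidence.*

### C. Structure of the paper

Section II introduces the problem and states the results on exact feasibility. Section III treats feasibility with a tolerance. Sections IV and V prove Theorems 1 and 2, and Section VI concludes. The remaining proofs are in the Appendix.

### Notation

The Euclidean norm is $\|\cdot\|$, and $\operatorname{dist}$ is the associated distance. We write $\operatorname{co}$ for the convex hull, $\operatorname{int}$ for the interior and $\partial f$ for the subdifferential. Probability with respect to the drawn scenarios is denoted by $\Pr$. As in [1], measurability is assumed throughout.

## II. Probabilistic feasibility of the consensus point

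### A. Problem set-up

Agent $i=1,\dots,m$ has an objective $f_i:\mathbb R^n\to\mathbb R$ and a constraint set $X_i(\delta)$, where $\delta\in\Delta$ has law $\mathbb P$. It holds $N$ independent scenarios $\delta_i^{(1)},\dots,\delta_i^{(N)}$ with this law, forming a set $S_i$. The scenarios are either *common*, that is, identical for all agents, or *private*, that is, independent across agents. The scenario program is

$$
\mathcal P_N:\quad \min_x\ \sum_{i=1}^m f_i(x)\quad\text{subject to}\quad x\in\bigcap_{i=1}^m Y_i,\qquad Y_i=\bigcap_{\delta\in S_i}X_i(\delta).
$$

Its optimal set is $X_N^*$. From points $x_i(0)$ fixed before sampling, the algorithm of [1] computes

$$
z_i(k)=\sum_{j=1}^m a^i_j(k)x_j(k),\qquad
x_i(k+1)=\arg\min_{x\in Y_i}\ f_i(x)+\frac{\|x-z_i(k)\|^2}{2c(k)}. \tag{1}
$$

The following assumptions hold throughout, including in all our constructions.

**Assumption 1** (Problem). The functions $f_i$ are convex, and the sets $X_i(\delta)$ are convex and compact. Any finitely many of these sets have a common interior point.

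**Assumption 2** (Network and step sizes). The matrices $[a^i_j(k)]$ are doubly stochastic with positive diagonal, and their nonzero entries are uniformly bounded away from zero. The links used infinitely often form a strongly connected graph and recur at bounded intervals. The sequence $c(k)>0$ is non-increasing, with $\sum_k c(k)=\infty$ and $\sum_k c(k)^2<\infty$.

By [1, Theorem 1], applied from $k=1$, all $x_i(k)$ converge to one point $x_N^*\in X_N^*$. This is the consensus point. The violation probability of a point $x$ is

$$
V(x)=\mathbb P\Big\{\delta:\ x\notin\bigcap_{i=1}^m X_i(\delta)\Big\}.
$$

Suppose that the scenarios are common and that a minimizer $\hat x$ is singled out by successively minimizing fixed convex functions. Then [2], [3] give

$$
\Pr\{V(\hat x)>\varepsilon\}\le \beta_N(\varepsilon):=\sum_{j=0}^{n-1}\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}. \tag{2}
$$

### B. Statement of the main results

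A small optimal set leaves the algorithm little room to overfit.

**Proposition 1.** For common scenarios,
$$\Pr\{\dim X_N^*\le1\ \text{and}\ V(x_N^*)>2\varepsilon\}\le2\beta_N(\varepsilon).$$

*Proof.* Let $x^-$ and $x^+$ be the lexicographically smallest and largest minimizers. Both satisfy (2). If $\dim X_N^*\le1$, then $x_N^*\in[x^-,x^+]$, and convexity gives $V(x_N^*)\le V(x^-)+V(x^+)$. ∎

One more dimension removes the guarantee entirely.

**Theorem 1.** Fix $\varepsilon\in(0,1)$. Let $n=m=2$, $f_1=f_2=0$ and $a^i_j(k)=1/2$. There are a law $\mathbb P$, sets $X_i(\delta)$ all containing one disc, and initial points $x_i(0)\in\bigcap_{\delta}X_i(\delta)$ such that, almost surely,

$$
V(x_N^*)>\varepsilon\quad\text{for every }N\ge1,\qquad \lim_{N\to\infty}V(x_N^*)=1 .
$$

The set $X_2(\delta)$ is a fixed disc, so the result covers both common and private scenarios.

The effect is due to distributing the constraints. A single agent holding all of them would return the projection of its initial point onto the feasible set, which satisfies (2).

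We now turn to arbitrary networks. Let $\Delta$ be finite, let $W=[-1,1]^p$, and let $h_i(\cdot,\delta):\mathbb R^p\to\mathbb R$ be convex. For a tuple $S=(S_1,\dots,S_m)$ of nonempty subsets of $\Delta$, put

$$
F(S)=\{w\in W:\ h_i(w,\delta)\le0\ \text{ for all } i \text{ and all }\delta\in S_i\}.
$$

A *selection rule* is any map $\omega$ with $\omega(S)\in F(S)$ for all $S$.

**Theorem 2.** Fix $m\ge2$, any weights and step sizes satisfying Assumption 2, and any selection rule $\omega$. There are $\lambda>0$, a box $Y\subset\mathbb R^4$, vectors $b_{i,\delta}\in\mathbb R^4$, and a convex piecewise affine function $f$ on $\mathbb R^{4+p}$ with the following property. Set $f_i=f$ and

$$
X_i(\delta)=\{(y,\lambda w):\ y\in Y,\ w\in W,\ h_i(w,\delta)\le b_{i,\delta}^\top y\}. \tag{3}
$$

Then, for every $S$, the optimal set is $\{0\}\times\lambda F(S)$. Moreover, from a fixed initial point interior to all the sets (3), every agent reaches $(0,\lambda\omega(S))$ in finitely many iterations and stays there.

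In words, the constraints are only modified by linear terms that vanish at the optimum. The consensus point therefore violates exactly the scenarios that $\omega(S)$ violates.

**Corollary 1.** Fix $m\ge2$, admissible weights and step sizes, and a finite $\Delta$. There is a problem in $\mathbb R^6$ whose consensus point determines all the sets $S_1,\dots,S_m$ and violates every scenario that no agent holds.

*Proof.* Choose the points $\omega(S)$ distinct on the unit circle. Let $h_i(\cdot,\delta)$ be the distance to $\operatorname{co}\{\omega(S):\delta\in\bigcup_jS_j\}$, and apply Theorem 2. ∎

### C. Linear constraints

For linear constraints a guarantee survives, but it is weaker than (2). Even with common scenarios, it deteriorates with the number of agents.

**Corollary 2.** Let $m\ge2$, $n\ge6$, $r\ge1$ and $\varepsilon\le1/200$, and fix admissible weights and step sizes. Consider problems with common scenarios in which $X_i(\delta)$ is a fixed compact convex set intersected with at most $r$ half-spaces. There is an absolute constant $C$ such that:

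1. for every such problem and $\beta\in(0,1)$, $\Pr\{V(x_N^*)>\varepsilon\}\le\beta$ whenever $N\ge\frac C\varepsilon\big(n\ln\frac{mr}\varepsilon+\ln\frac1\beta\big)$;
2. for some such problem, $\Pr\{V(x_N^*)>\varepsilon\}\ge\frac12$ whenever $N\le\frac n{C\varepsilon}\ln\frac{mr}\varepsilon$.

The first part is the VC bound [8], [9], which holds for all feasible points at once. The second part shows that the consensus point does no better.

## III. Feasibility with a tolerance

### A. A dimension-free certificate

We now show that violations by more than a given distance are rare. For $\gamma>0$, define

$$
V_\gamma(x)=\mathbb P\{\delta:\ \max_i\operatorname{dist}(x,X_i(\delta))>\gamma\}.
$$

By Assumption 1 and the subdifferential sum rule, the optimality condition in (1) reads

$$
z_i(k)-x_i(k+1)=c(k)g_i(k)+\sum_{j=1}^N u_i^{(j)}(k). \tag{4}
$$

Here $g_i(k)\in\partial f_i(x_i(k+1))$, and $u_i^{(j)}(k)$ belongs to the normal cone of $X_i(\delta_i^{(j)})$ at $x_i(k+1)$. Fix any such decomposition and set

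$$
\Lambda_K=\frac1m\sum_{k<K}\sum_{i=1}^m\sum_{j=1}^N\|u_i^{(j)}(k)\|,\qquad v(K)=\frac1m\sum_{i=1}^m x_i(K).
$$

Each agent can compute its share of $\Lambda_K$ from its own Lagrange multipliers. We allow $K=\infty$, with $x_i(\infty)=v(\infty)=x_N^*$.

**Theorem 3.** Let the scenarios be common or private. Fix $1\le K\le\infty$, $b,\gamma>0$, $\zeta\ge0$, $\varepsilon\in(0,1)$ and an integer $t\ge\max\{2,4b/\gamma\}$. Then

$$
\Pr\Big\{\Lambda_K\le b,\ \ \max_i\|x_i(K)-v(K)\|\le\zeta,\ \ V_{\gamma+\zeta}(v(K))>\varepsilon\Big\}\le2e^{-\varepsilon\lfloor N/t\rfloor}. \tag{5}
$$

Suppose in addition that all sets $X_i(\delta)$ contain the ball of radius $\rho$ about $\bar x$, that $\frac1m\sum_i\|x_i(0)-\bar x\|^2\le R^2$, and that $f_i(\bar x)-f_i(x)\le G$ for all $i$, $\delta$ and $x\in X_i(\delta)$. Then, for every sample,

$$
\Lambda_K\le B_K:=\frac{R^2+2\sum_{k<K}Gc(k)}{2\rho}. \tag{6}
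$$

*Proof.* For $J\subsetneq\{1,\dots,N\}$, use a superscript $J$ for the run in which every agent deletes its scenarios with index in $J$. Let $\Lambda_K(J)$ be the part of $\Lambda_K$ with $j\in J$.

By (4), $x_i(k+1)$ is the image of $z_i(k)-\sum_{j\in J}u_i^{(j)}(k)$ under the proximal map of the reduced problem. Proximal maps are nonexpansive, so

$$
\|x_i(k+1)-x_i^J(k+1)\|\le\sum_{l=1}^m a^i_l(k)\|x_l(k)-x_l^J(k)\|+\sum_{j\in J}\|u_i^{(j)}(k)\|.
$$

Summing over $i$, using double stochasticity and iterating gives

$$
\|v(K)-v^J(K)\|\le\Lambda_K(J). \tag{7}
$$

Both runs converge, so (7) also holds for $K=\infty$.

Take $t$ disjoint blocks $J$ of size $\lfloor N/t\rfloor$, and put $\gamma'=\zeta+\gamma/2$. Let $\mathcal E_J$ be the event that

$$
V_{\gamma'}(v^J(K))>\varepsilon\quad\text{and}\quad \operatorname{dist}\big(v^J(K),X_i(\delta_i^{(j)})\big)\le\gamma'\ \text{ for all } i \text{ and all } j\in J.
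$$

A fixed $x$ with $V_{\gamma'}(x)>\varepsilon$ passes the $m$ distance tests of one index $j$ with probability at most $e^{-\varepsilon}$. For common scenarios this is immediate. For private scenarios, the tests are independent and their failure probabilities sum to more than $\varepsilon$. Since $v^J(K)$ is independent of the scenarios indexed by $J$, we obtain $\Pr(\mathcal E_J)\le e^{-\varepsilon\lfloor N/t\rfloor}$.

On the event in (5), at least $t/2$ blocks satisfy $\Lambda_K(J)\le2b/t\le\gamma/2$. For each of them, $\mathcal E_J$ occurs by (7), the triangle inequality and $x_i(K)\in Y_i$. Markov's inequality, applied to the number of events $\mathcal E_J$ that occur, gives (5).

For (6), a vector $u$ normal to $X_i(\delta)$ at $x$ satisfies $u^\top(x-\bar x)\ge\rho\|u\|$. Hence (4) implies

$$
\begin{aligned}
\|z_i(k)-\bar x\|^2-\|x_i(k+1)-\bar x\|^2
&\ge2\big(z_i(k)-x_i(k+1)\big)^\top\big(x_i(k+1)-\bar x\big)\\
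&\ge-2Gc(k)+2\rho\sum_j\|u_i^{(j)}(k)\|.
\end{aligned}
$$

Double stochasticity gives $\sum_i\|z_i(k)-\bar x\|^2\le\sum_i\|x_i(k)-\bar x\|^2$. Summing over $i$ and $k<K$ proves (6). ∎

For a feasibility problem, $G=0$, and we may take $K=\infty$ and $\zeta=0$. Then $V_\gamma(x_N^*)\le\varepsilon$ with confidence $1-\beta$ as soon as

$$
N\ge\max\Big\{2,\Big\lceil\frac{2R^2}{\rho\gamma}\Big\rceil\Big\}\,\Big\lceil\frac1\varepsilon\ln\frac2\beta\Big\rceil ,
$$

whatever the dimension, the number of agents and the network. For general objectives and $c(k)$ proportional to $1/(k+1)$, the required sample size grows only logarithmically with $K$.

### B. Tightness

At fixed confidence, the sample size of order $B_K/(\gamma\varepsilon)$ cannot be improved without restricting the dimension.

**Proposition 2.** Let $0<2\gamma\le\rho\le R/4$, $G\ge0$ and $\varepsilon\le1/2$. Fix admissible weights and step sizes, and $1\le K\le\infty$ with $B_K<\infty$. There is a problem with common scenarios, satisfying the hypotheses of (6), on which the agents agree at all iterations and

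$$
\Pr\{V_\gamma(v(K))>\varepsilon\}\ge\tfrac12\qquad\text{whenever}\quad N\le\frac{B_K}{256\,\gamma\varepsilon}.
$$

## IV. A planar example and proof of Theorem 1

We make the iterates approach a corner of two discs. On the way they pass infinitely many small bumps. A bump deflects them only if every sampled constraint contains it, and the limit is then feasible exactly for the scenarios containing that bump.

### A. Preparatory results

Let $D_1$ and $D_2$ be the closed discs of radius $2$ about $o_1=(1,0)$ and $o_2=(-1,0)$. Let $P_i$ be the projection onto $D_i$, and put

$$
T=\tfrac12(P_1+P_2),\qquad \nu_i(z)=\frac{z-o_i}{\|z-o_i\|},\qquad p_\infty=(0,\sqrt3).
$$

**Lemma 1.** There is an open disc $U$ about $p_\infty$ with the following property. If $z\in U\setminus D_1$ has negative first coordinate, then $T^kz\notin D_1$ for all $k$, the sequence $P_1T^kz$ is eventually equal to a point $e\in\operatorname{int}D_2$, and $T^kz\to e$.

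Take $x_1(0)=p_0=(1,2)$ and $x_2(0)=(-1,2)$. Define the *nominal run* by $z_0=(0,2)$, $z_{k+1}=Tz_k$ and $p_{k+1}=P_1z_k$. Then $z_k=(0,t_k)$, where

$$
t_{k+1}=\frac{2t_k}{\sqrt{1+t_k^2}},\qquad p_{k+1}=\Big(1-\frac2{\sqrt{1+t_k^2}},\ t_{k+1}\Big).
$$

The sequence $t_k$ decreases strictly to $\sqrt3$. Thus the points $p_k$ are distinct, have positive first coordinate, and converge to $p_\infty$. The compact set $\Pi=\{p_k:0\le k\le\infty\}$ lies on the boundary circle $\Gamma$ of $D_1$ and does not meet $\operatorname{int}D_2$.

For $q\in\Gamma$, let $H(q)=\{x:\nu_1(q)^\top(x-q)\le0\}$ be the tangent half-plane.

### B. Construction of the constraints

We choose times $1\le k_1<k_2<\cdots$ and heights $\eta_\ell\in(0,1/\ell)$, and define

$$
y_\ell=p_{k_\ell}+\eta_\ell\,\nu_1(p_{k_\ell}),\qquad \tilde z_\ell=z_{k_\ell}+\tfrac12\eta_\ell\,\nu_1(p_{k_\ell}).
$$

We require $\eta_\ell<\|z_{k_\ell-1}-p_{k_\ell}\|$ and $\tilde z_\ell\in U\setminus D_1$. Both hold if $z_{k_\ell}\in U$ and $\eta_\ell$ is small. The first coordinate of $\tilde z_\ell$ is negative, so by Lemma 1 the set

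$$
Q_\ell=\{P_1T^j\tilde z_\ell:\ j\ge0\}\subset\Gamma
$$

is finite and contains $e_\ell=\lim_jT^j\tilde z_\ell\in\operatorname{int}D_2$.

Let $J_\ell=\{q\in\Gamma:y_\ell\notin\operatorname{int}H(q)\}$. This closed arc shrinks to $p_{k_\ell}$ as $\eta_\ell\to0$. We claim that the choices can be made so that

- (a) $J_\ell\cap\Pi=\{p_{k_\ell}\}$ for all $\ell$;
- (b) $J_\ell\cap Q_j=\emptyset$ for all $j,\ell$;
- (c) $e_\ell\notin Q_j$ for all $j\ne\ell$.

Suppose that they have been made for all indices below $\ell$. Choose a later time $k_\ell$ with $z_{k_\ell}\in U$ and with $p_{k_\ell}$ outside the finite set $\bigcup_{j<\ell}Q_j$. For small $\eta_\ell$, the arc $J_\ell$ avoids this set and satisfies (a).

By nonexpansiveness, $Q_\ell$ lies within $\eta_\ell$ of the compact set $\{p_k:k_\ell<k\le\infty\}$. That set is at positive distance from $p_{k_\ell}$, and from $J_j$ and $e_j$ for $j<\ell$. Hence, for small $\eta_\ell$, the set $Q_\ell$ avoids $J_j$ for $j\le\ell$ and $e_j$ for $j<\ell$.

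Finally, $0<\|e_\ell-p_\infty\|\le\eta_\ell$, so $e_\ell\notin\bigcup_{j<\ell}Q_j$ for small $\eta_\ell$. This completes the induction.

Let $\delta=(\delta[1],\delta[2],\dots)$ have independent entries in $\{0,1\}$, with

$$
\mathbb P\{\delta[\ell]=1\}=\pi_\ell:=\frac{1-\varepsilon}{\ln(\ell+2)}.
$$

Let $D_0$ be the closed disc of radius $1/2$ about the origin, and set

$$
X_1(\delta)=\operatorname{co}\Big(D_0\cup\Pi\cup\bigcup_{\ell:\,\delta[\ell]=1}\big(Q_\ell\cup\{y_\ell\}\big)\Big),\qquad X_2(\delta)=D_2. \tag{8}
$$

The finite sets $Q_\ell\cup\{y_\ell\}$ converge to $p_\infty$, so $X_1(\delta)$ is compact. Both constraint sets contain $D_0$.

If $\delta[\ell]=0$, then $e_\ell$ is not a generator in (8), by (c) and because $e_\ell\notin D_0\cup\Pi$. In that case, (b) and the strict convexity of $D_1$ put every generator in $\operatorname{int}H(e_\ell)$. Therefore

$$
e_\ell\in X_1(\delta)\iff\delta[\ell]=1,\qquad\text{and so}\qquad V(e_\ell)=1-\pi_\ell. \tag{9}
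$$

### C. Algorithm analysis

**Proof of Theorem 1.** Let $\ell_N$ be the first position at which all $N$ scenarios of agent 1 have entry $1$. It is finite almost surely, by independence and $\sum_\ell\pi_\ell^N=\infty$. Moreover $\ell_N\to\infty$ almost surely, since each position eventually receives a zero. Write $\ell=\ell_N$.

In (1), the agents project their midpoint onto $Y_1$ and $D_2$, respectively. The set $Y_1$ contains $\Pi$, $Q_\ell$ and $y_\ell$. We follow the run in three phases.

*Times $1\le k<k_\ell$.* By (a), $H(p_k)$ contains every possible generator in (8), except $y_j$ when $k=k_j$. In that case $j<\ell$, so some sampled scenario has $\delta[j]=0$. Thus $p_k\in Y_1\subset H(p_k)$ in all cases. By induction, $x_1(k)=p_k$ and the run is nominal.

*Time $k_\ell$.* The translate of $H(p_{k_\ell})$ whose boundary passes through $y_\ell$ contains $Y_1$, and $z_{k_\ell-1}-y_\ell$ is an outer normal to it. Hence $x_1(k_\ell)=y_\ell$, and the midpoint becomes $\tilde z_\ell$.

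*Later times.* By (b), $q\in Y_1\subset H(q)$ for every $q\in Q_\ell$. Projection onto $Y_1$ therefore agrees with $P_1$ along the orbit $T^j\tilde z_\ell$.

It follows that $x_N^*=e_{\ell_N}$. By (9), $V(x_N^*)=1-\pi_{\ell_N}$, which exceeds $\varepsilon$ and tends to one. ∎

## V. Arbitrary networks and proof of Theorem 2

Three of the auxiliary variables act as a clock, and the fourth as a memory. The clock activates the possible constraints one at a time, and each sampled constraint leaves a trace in the memory. One proximal step then decodes the memory into $\omega(S)$.

### A. Preparatory results

We use the following elementary form of convex interpolation. Suppose that finitely many points $\pi_j$, slopes $g_j$ and values $\phi_j$ satisfy

$$
\phi_l>\phi_j+g_j^\top(\pi_l-\pi_j)\qquad\text{for all } j\ne l. \tag{10}
$$

Put $\Phi_j(x)=\phi_j+g_j^\top(x-\pi_j)+\mu\|x-\pi_j\|_1$. For small $\mu>0$, the function $\Phi_l$ is strictly the largest at $\pi_l$. Consequently, every vector within $\mu$ of $g_l$ in the maximum norm is a subgradient of both $\Phi_l$ and $\max_j\Phi_j$ at $\pi_l$.

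*1) The code.* List the agent–scenario pairs as $(i_\ell,\delta_\ell)$, $\ell=1,\dots,M$. Call $\ell$ *present* if $\delta_\ell\in S_{i_\ell}$. Put $d_\ell=(2m)^\ell$, $\sigma_0=0$, and

$$
\sigma_\ell=\begin{cases}(1-\frac1m)\sigma_{\ell-1}+\frac1m d_\ell,&\text{if $\ell$ is present},\\ \sigma_{\ell-1},&\text{otherwise}.\end{cases}
$$

By induction, $0\le\sigma_\ell\le d_\ell$. Thus $\sigma_\ell\ge2d_{\ell-1}$ if $\ell$ is present, and $\sigma_\ell\le d_{\ell-1}$ otherwise. So $\sigma_\ell$ determines whether $\ell$ is present and, as $m\ge2$, it also determines $\sigma_{\ell-1}$. Hence the map $S\mapsto\sigma(S):=\sigma_M$ is injective.

*2) The decoder.* In $\mathbb R\times\mathbb R^p$, take

$$
\pi_S=\big(\sigma(S)/2,\ \theta\omega(S)\big),\qquad g_S=(\sigma(S),0)-\pi_S,\qquad\phi_S=\sigma(S)^2/8.
$$

For $\theta=0$, these are the data of the strictly convex function $s^2/2$ at distinct points, so (10) holds. Fix $\theta>0$ small enough that it still holds. We obtain $\mu_0>0$ and a convex piecewise affine function $g$ such that

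$$
(s,0)-\pi_S\in\partial g(\pi_S)\qquad\text{whenever } |s-\sigma(S)|\le\mu_0. \tag{11}
$$

*3) The memory.* For an integer $\tau\ge1$, put $L=(M+1)\tau+1$. Let $s_i(0)=0$ and $\bar s_i(k)=\sum_ja^i_j(k)s_j(k)$. For $1\le k\le L-2$, set $s_i(k)=\bar s_i(k-1)$, except that

$$
s_{i_\ell}(\ell\tau)=d_\ell\qquad\text{if $\ell$ is present}. \tag{12}
$$

Before time $\ell\tau$, all values lie in $[0,d_{\ell-1}]$.

Under Assumption 2, the entries of a product of $\tau$ consecutive weight matrices tend to $1/m$ as $\tau\to\infty$, uniformly in the starting time [19]. By induction on $\ell=0,\dots,M$, it follows that $\bar s_i((\ell+1)\tau-1)\to\sigma_\ell$. Fix $\tau$ such that

$$
|\bar s_i(L-2)-\sigma(S)|\le\mu_0\qquad\text{for all $i$ and $S$}. \tag{13}
$$

Complete the trajectory by setting $u_i(k)=0\in\mathbb R^p$ for $k\le L-2$, and

$$
\big(s_i(L-1),u_i(L-1)\big)=\pi_S,\qquad \big(s_i(k),u_i(k)\big)=(0,\theta\omega(S))\quad\text{for }k\ge L.
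$$

It stays in the box $Z=[-d_M,d_M]\times\theta W$.

*4) The clock.* Define $t_0>\dots>t_L=0$ by $t_{k-1}=t_k+c(k-1)(1+t_k)$. Put $\xi_k=(t_k,\chi t_k^2,\chi t_k^3)$ for $0\le k\le L$, and $\xi_k=0$ for $k>L$. For $1\le k\le L$, assign to $\xi_k$ the slope and value

$$
g_k=\frac{\xi_{k-1}-\xi_k}{c(k-1)},\qquad\phi_k=t_k+\frac{t_k^2}2 .
$$

For $\chi=0$, these are the data of $t+t^2/2$, so (10) holds. Fix a small $\chi>0$ that preserves it, and form the functions $\Phi_k$. Replace the last one by

$$
\Phi_L(\xi)=\max\{g_L^\top\xi,0\}+\mu\|\xi\|_1 .
$$

Since $\phi_k>0$ for $k<L$, we can fix $\mu>0$ so that $\Phi_k$ is still strictly the largest at $\xi_k$, for each $k$. Both $g_L$ and $0$ belong to $\partial\Phi_L(0)$.

### B. Algorithm analysis

**Proof of Theorem 2.** Write the decision vector as $x=(\xi,\eta s,\eta u)$, where the scale $\eta>0$ is chosen last.

Because $\chi\ne0$, every cubic in $t_k$ without constant term is a linear function of $\xi_k$. Let $\psi_\ell:\mathbb R^3\to\mathbb R$ be linear with

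$$
\psi_\ell(\xi_k)=\big(h_{i_\ell}(0,\delta_\ell)-d_\ell\big)\frac{t_k}{t_{\ell\tau}}+A\,t_k(t_k-t_{\ell\tau})^2,\qquad 0\le k\le L.
$$

Let $\Xi$ be a box containing all $\xi_k$ in its interior. Define $X_{i_\ell}(\delta_\ell)$ by $\xi\in\Xi$, $(s,u)\in Z$ and

$$
h_{i_\ell}(u/\theta,\delta_\ell)\le s+\psi_\ell(\xi). \tag{14}
$$

This has the form (3), with $y=(\xi,\eta s)$ and $\lambda=\eta\theta$.

Fix $A$ so large that (14) is strict throughout $Z$ whenever $\xi=\xi_k$ with $0\le k<L$ and $k\ne\ell\tau$. In particular, the initial point $(\xi_0,0,0)$ is interior to all the constraint sets. At $\xi=\xi_{\ell\tau}$ and $u=0$, inequality (14) reads $s\ge d_\ell$. At $\xi=0$ and $s=0$, it is the original constraint on $w=u/\theta$. Therefore

$$
x_i(k)=\big(\xi_k,\ \eta s_i(k),\ \eta u_i(k)\big) \tag{15}
$$

belongs to $Y_i$ for all $k$.

Next let $E_k(s,u)=\kappa\|u\|_1$ for $k\le L-2$, let $E_{L-1}=g/c(L-2)$, and let $E_L(s,u)=\kappa|s|$. Define

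$$
f(x)=\max_{1\le k\le L}\big\{\Phi_k(\xi)+\eta^2E_k(s,u)\big\}.
$$

Given $\kappa$, for all small $\eta$ the $k$th term attains the maximum on $\{\xi_k\}\times\eta Z$. On that set,

$$
\partial f(x)\supseteq\partial\Phi_k(\xi_k)\times\eta\,\partial E_k(s,u). \tag{16}
$$

Also $f\ge\mu\|\xi\|_1+\eta^2\kappa|s|$, and $f=0$ at feasible points with $\xi=0$ and $s=0$. The optimal set is thus $\{0\}\times\lambda F(S)$.

It remains to verify that (15) satisfies (1). For this, the vector

$$
\frac{z_i(k-1)-x_i(k)}{c(k-1)}
$$

must be a subgradient of $f$ plus a normal to $Y_i$ at $x_i(k)$. We use (16) in each of five cases.

- If $k\le L-2$ and (12) does not apply to agent $i$ at time $k$, the vector is $(g_k,0,0)$, which is a subgradient.
- If (12) applies, the vector is $(g_k,-\eta\nu,0)$ with $0\le\nu\le d_M/c(L)$, and (14) is active. Fix $\zeta_\ell\in\partial h_{i_\ell}(0,\delta_\ell)$. Then $\nu(-\eta^2\nabla\psi_\ell,\,-\eta,\,\eta\zeta_\ell/\theta)$ is a normal. The remainder is
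$$\big(g_k+\nu\eta^2\nabla\psi_\ell,\ 0,\ -\eta\nu\zeta_\ell/\theta\big),$$
which is a subgradient if $\nu\|\zeta_\ell\|_\infty\le\kappa\theta$ and $\nu\eta^2\|\nabla\psi_\ell\|_\infty\le\mu$.
- If $k=L-1$, the vector is a subgradient by (11) and (13).
- If $k=L$, the vector is $\big(g_L,\ \eta\sigma(S)/(2c(L-1)),\ 0\big)$, which is a subgradient if $\kappa\ge d_M/c(L)$.
- If $k>L$, the vector is zero, which is a subgradient.

All these conditions hold, simultaneously for every $S$, on taking first $\kappa$ large and then $\eta$ small. Hence (15) is the run of the algorithm, and it equals $(0,\lambda\omega(S))$ from iteration $L$ onwards. ∎

## VI. Conclusion

A deterministic distributed solver is not a tie-break rule in the sense that scenario theory needs. Once the optimal set has dimension two, the consensus point can violate almost all unseen constraints. The classical guarantees are recovered by adding a fixed strictly convex term to the objective, which makes the minimizer unique. If the problem is left unchanged, Theorem 3 certifies feasibility up to a tolerance.

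Two questions remain. The first is whether the logarithmic factor in Corollary 2 already appears in dimensions two to five. The second is whether the term $\ln(1/\beta)$ in the sample size of Theorem 3 can be made additive.

## Appendix

**Proof of Lemma 1.** The map $T$ is nonexpansive and fixes $p_\infty$, so orbits starting in $U$ stay there. For $z=(s,t)$, put $\alpha_i=\|z-o_i\|-2$ and $\chi=\nu_1(z)^\top\nu_2(z)$. As $z\to p_\infty$, we have $\alpha_i\to0$ and $\chi\to1/2$. Moreover,

$$
(\alpha_1-\alpha_2)(4+\alpha_1+\alpha_2)=-4s. \tag{17}
$$

Suppose that $s<0$ and $\alpha_2>0$, so that $\alpha_1>\alpha_2>0$. Then

$$
Tz=z-\tfrac12(\alpha_1\nu_1+\alpha_2\nu_2)=\nu_1+\nu_2 .
$$

Use primes for quantities evaluated at $Tz$. Convexity of the norm gives $\alpha_1'\ge(\alpha_1-\chi\alpha_2)/2>0$. For $U$ small, Taylor expansion gives

$$
\alpha_1'+\alpha_2'=\tfrac12(1-\chi)(\alpha_1+\alpha_2)+O(\alpha_1^2)\le\tfrac13(\alpha_1+\alpha_2).
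$$

Further, $s'=\varphi(1+s)-\varphi(1-s)$, where $\varphi(r)=r/\sqrt{r^2+t^2}$. The derivative of $\varphi$ equals $3/8$ at $r=1$, $t=\sqrt3$. Thus $s'\le s/2<0$ for $U$ small.

As long as $\alpha_2>0$, the sum $\alpha_1+\alpha_2$ therefore shrinks by a factor of at least $3$ per step, while $|s|$ shrinks by a factor of at most $2$. By (17) this cannot continue forever. So the orbit reaches a point $z$ with $\alpha_1>0\ge\alpha_2$.

At that point, $e=P_1z=z-\alpha_1\nu_1$ satisfies, for $U$ small,

$$
\|e-o_2\|^2=(2+\alpha_2)^2-2\alpha_1(2+\alpha_2)\chi+\alpha_1^2<4.
$$

Hence $e\in\operatorname{int}D_2$ and $[e,z]\subset D_2$. On this segment $P_1$ equals $e$, and $T$ halves the distance to $e$. ∎

**Proof of Corollary 2.** *Part 1.* We use the following bound from [8]. If $N\ge8/\varepsilon$, the probability that some point feasible for the sample has $V>\varepsilon$ is at most $2\mathcal G\,2^{-\varepsilon N/2}$, where $\mathcal G$ bounds the number of violation patterns on $2N$ scenarios.

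Points of $\mathbb R^n$ cannot realize all patterns on $n+1$ half-spaces, so Sauer's lemma gives $\mathcal G\le(2emrN/n)^n$ for $N\ge n$. Using $\ln(ex)\le x$ with $x=\varepsilon N/(8n)$, the probability is at most $2(16mr/\varepsilon)^ne^{-\varepsilon N/5}$. This proves part 1.

*Part 2.* Put $b=\lfloor(n-4)/2\rfloor\ge n/7$ and $q=\lfloor1/(3\varepsilon)\rfloor\ge64$. Take $b$ disjoint pairs of coordinates of $w\in\mathbb R^{n-4}$. In each of these planes, mark $mrq$ points on the unit circle, divided into $mr$ groups of size $q$.

A scenario chooses a plane and one point from each of its groups, uniformly and independently. Each chosen point is excluded by a half-plane containing the origin and the other marked points. Each agent enforces the half-planes of $r$ of the groups.

In each plane, let $\omega(S)$ be a marked point that has not been excluded, if there is one, and the origin otherwise. Set any remaining coordinate to zero. Theorem 2 gives a problem of the required form with $V(x_N^*)=b'/(bq)$, where $b'$ counts the planes with a surviving marked point.

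Suppose that $N\le bq\log_4(mrq)/16$. By Markov's inequality, with probability at least $7/8$ a given plane receives $N'\le q\log_4(mrq)/2$ scenarios. Given such an $N'$, its expected number of survivors is

$$
mrq\,(1-1/q)^{N'}\ge mrq\,4^{-N'/q}\ge\sqrt{mrq}\ge8 .
$$

Given $N'$, the survival indicators are independent across groups and negatively correlated within a group. Chebyshev's inequality therefore bounds the conditional probability of no survivor by $1/8$.

Each plane thus has no survivor with probability at most $1/4$. By Markov's inequality, $b'\ge b/2$ with probability at least $1/2$, and then $V(x_N^*)\ge1/(2q)>\varepsilon$. ∎

**Proof of Proposition 2.** Put $\alpha=4\rho/R\le1$ and $M=\lfloor B_K/(16\gamma)\rfloor$. Since $B_K\ge8\rho\ge16\gamma$, we have $M\ge1$ and $M\ge B_K/(32\gamma)$.

Let $x=(x^{[0]},\dots,x^{[M]})$ range over $[-R,R]^{M+1}$. All agents have objective $-Gx^{[0]}/R$ and start at $(R,0,\dots,0)$. Scenario $l\in\{1,\dots,M\}$ has probability $2\varepsilon/M$ and imposes

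$$
\alpha x^{[0]}+x^{[l]}\le2\rho .
$$

With the remaining probability only the box is imposed. The hypotheses of (6) hold with $\bar x=0$, and all agents have the same iterates.

Suppose that $s$ distinct inequalities have been sampled. For $k\ge1$, let

$$
C_k=\frac1R\sum_{j<k}Gc(j),\qquad w_k=\min\Big\{2\rho,\ \frac{2\rho+\alpha C_k}{1+s\alpha^2}\Big\},\qquad \beta_k=\max\{0,\ C_k-2\rho s\alpha\},
$$

and set $w_0=\beta_0=0$. At iteration $k\ge1$ we have $x^{[0]}=(2\rho+w_k)/\alpha$, with $x^{[l]}=-w_k$ for sampled $l$ and $x^{[l]}=0$ for the other $l\geq1$.

Indeed, these values satisfy $R+C_k-x^{[0]}=s\alpha w_k+\beta_k$. So (4) holds with multiplier $w_k-w_{k-1}\ge0$ on each sampled inequality, and multiplier $\beta_k-\beta_{k-1}\ge0$ on $x^{[0]}\le R$. The latter multiplier vanishes unless that bound is active.

From $s\le B_K/(16\gamma)$ we obtain $2\gamma s\alpha^2\le\rho+\alpha C_K/2$. Together with $2\gamma\le\rho$, this gives $w_K\ge2\gamma$. The iterate is therefore at distance at least $w_K/\sqrt2>\gamma$ from every unsampled half-space.

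Finally, $N\le M/(8\varepsilon)$, so the mean of $s$ is at most $M/4$. With probability at least $1/2$ we have $s<M/2$, and then $V_\gamma(v(K))>\varepsilon$. ∎
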